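# What Is an Oversized Solution Worth? Repair Guarantees for Size-Constrained Monotone k-Submodular Maximization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multi-objective evolutionary algorithms for size-constrained monotone k-submodular maximization repair infeasible solutions by deleting items, and discard those of at least twice the budget. We ask how much such a solution is worth. An algorithm is given a solution that uses at most β times the budget and is at least as good as the feasible optimum. It must return a feasible solution using polynomially many value queries. For k = 1, the best ratio is max{1 − 1/e, 1/β}, so the discarded solutions are worthless in the worst case. For every k ≥ 3 and every constant β, however, a new repair method exceeds k/(2k − 1), which is impossible without the given solution. For β ≥ 3, the best possible excess has order $\beta^{-(2k-1)/(k-1)}$, and we determine the best ratio to within O(1/k²). Its limit as k → ∞ is determined exactly for all β outside the interval (2√2 − 1, 2.3).**

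***Index Terms*—k-submodular optimization, constraint handling, repair operators, approximation guarantees, query complexity.**

## I. Introduction

Many selection tasks require choosing at most $b$ items and giving each of them one of $k$ labels, such as a topic or a kind of sensor. When the objective is monotone and has diminishing returns, this is monotone k-submodular maximization under a size constraint. For $k=1$, the greedy ratio $1-1/e$ is the best possible [6], [7]. For general $k$, the greedy algorithm has ratio $1/2$ [8]. Iwata et al. [4] obtained $\frac{k}{2k-1}$ without a constraint. Chen [3] recently proved that any larger constant needs exponentially many value queries when $k\ge2$. Taking $b=n$ shows that this barrier also holds under a size constraint.

Qian et al. [10] treated the size as a second objective. Their method, MOMS, keeps infeasible solutions and brings them back to size $b$ by a backward local search that only deletes items. Like its predecessor for $k=1$ [11], it rejects every solution with $2b$ or more items. The instances on which MOMS provably beats the greedy algorithm are all solved through an infeasible solution, but its general guarantee makes no use of such solutions.

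This raises the question of what a good infeasible solution is worth, and whether anything is lost at the cutoff $2b$. Suppose that we are given a solution $\boldsymbol h$ with at most $\beta b$ items whose value is at least the feasible optimum. Any infeasible Pareto optimal solution of that size qualifies. Let $r_k(\beta)$ be the best ratio then attainable with polynomially many queries.

Deletion guarantees only $1/\beta$, and ignoring $\boldsymbol h$ guarantees at most $\frac{k}{2k-1}$. Neither approach gains anything from $\boldsymbol h$ when $\beta\ge2$. We show that there is nevertheless something to gain when $k\ge3$. With $c=1-1/k$, and $c=1$ for $k=\infty$, define

$$\alpha_k(\beta)=1-\left(\max_{0\le s\le1}\left\{\frac{1+c}{c+s^{1+c}}+\frac{s}{\beta-1}\right\}\right)^{-1}.\tag{1}$$

Our main results are as follows.

- For every $k\ge3$ and every constant $\beta$, we have $r_k(\beta)>\frac{k}{2k-1}$. It even suffices that the value of $\boldsymbol h$ is a constant fraction, larger than $\frac{k}{2k-1}$, of the optimum (Theorem 2).
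- For $k\ge3$ and $\beta\ge3$, Theorems 2 and 3 give
$$\alpha_k(\beta)\le r_k(\beta)\le\alpha_{k-1}(\beta),\qquad r_k(\beta)=\frac{k}{2k-1}+\Theta\big(\beta^{-\frac{2k-1}{k-1}}\big),$$
where the implied constants are absolute.
- For $\beta\ge2.3$ and for $1<\beta\le2\sqrt2-1$, the limit of $r_k(\beta)$ as $k\to\infty$ is exactly $\alpha_\infty(\beta)$. At the cutoff $\beta=2$, the ratio lies between $0.5266$ and $0.5316$ for all large $k$ (Corollary 1).
- The assumption $k\ge3$ is necessary. We have $r_1(\beta)=\max\{1-1/e,1/\beta\}$, and $r_2(\beta)$ is no larger (Theorem 4).

Changes of budget have been studied for Pareto optimization [12], where the aim is to recover the usual guarantee quickly. Work on pruning [5] looks for a small set that contains a good feasible solution. In our setting, $\boldsymbol h$ need not contain one, and its labels may conflict with the optimal labels. We know of no earlier analysis of $r_k(\beta)$.

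Several of our tools come from earlier work. Gradually overwriting an optimal solution is the standard argument of [4], [8], [16]. The multilinear extension and its rounding are from [17]. Reductions to online linear optimization appear in [9], [13], and the one closest to ours is Aggarwal's [1]. A related potential function is used in [15]. Our hard instances extend Chen's function [3]. The new ingredients are a schedule that combines part of $\boldsymbol h$ with fresh labels, without knowing which optimal items $\boldsymbol h$ occupies, and hard instances that remain hard when $\boldsymbol h$ is revealed.

Section II defines the problem and Section III presents the method. Sections IV and V prove the guarantees and the hardness results. Section VI concludes.

## II. Repairing an Oversized Solution

### A. The Repair Problem

Let $V$ be a set of $n$ items and let $[k]=\{1,\dots,k\}$. A solution is a vector $\boldsymbol x\in\{0,\dots,k\}^V$, with support $supp(\boldsymbol x)=\{v\mid x_v>0\}$. We write $\boldsymbol x\sqsubseteq\boldsymbol y$ if $\boldsymbol y$ agrees with $\boldsymbol x$ on $supp(\boldsymbol x)$. For $v\notin supp(\boldsymbol x)$, let $\Delta_{v,i}f(\boldsymbol x)$ be the gain from giving label $i$ to $v$. We use the characterization of [16] as the definition.

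**Definition 1** (Monotone k-Submodular)**.** *A function $f$ is monotone k-submodular if $\Delta_{v,i}f(\boldsymbol x)\ge\Delta_{v,i}f(\boldsymbol y)\ge0$ whenever $\boldsymbol x\sqsubseteq\boldsymbol y$, $v\notin supp(\boldsymbol y)$ and $i\in[k]$.*

We assume $f(\mathbf0)=0$. Given a budget $b\in[n]$, a solution is feasible if its support has size at most $b$. The best feasible value is denoted by $OPT$.

**Definition 2** (Repair Ratio)**.** *Fix $k$ and $\beta>1$. An instance consists of a value oracle for a monotone k-submodular $f$, a budget $b$, and a solution $\boldsymbol h$ with $|supp(\boldsymbol h)|\le\beta b$ and $f(\boldsymbol h)\ge OPT$. The ratio $r_k(\beta)$ is the supremum of all $r$ such that some randomized algorithm with polynomially many queries returns, on every instance, a feasible $\boldsymbol x$ with $\mathbb E[f(\boldsymbol x)]\ge r\cdot OPT$.*

Let $H=supp(\boldsymbol h)$. Build $\boldsymbol h$ item by item in a fixed order, and let $\mu_v\ge0$ be the gain at item $v$. By Definition 1,

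$$\sum_{v\in H}\mu_v=f(\boldsymbol h),\qquad f(\boldsymbol h|_X)\ge\sum_{v\in X}\mu_v\quad\text{for all }X\subseteq H.\tag{2}$$

Keeping $b$ random items of $H$ therefore gives $r_k(\beta)\ge1/\beta$.

### B. Fractional Solutions

For $\boldsymbol z\in\mathbb R_{\ge0}^{V\times[k]}$, let $\boldsymbol z_v$ be the row of item $v$ and let $|\boldsymbol z_v|$ be its sum. Define

$$\mathcal D=\{\boldsymbol z\mid|\boldsymbol z_v|\le1\text{ for all }v\},\qquad\mathcal P=\Big\{\boldsymbol z\in\mathcal D\ \Big|\ \sum_v|\boldsymbol z_v|\le b\Big\}.$$

The indicator of a solution $\boldsymbol x$ is $\mathbf1_{\boldsymbol x}\in\mathcal D$. The multilinear extension $F(\boldsymbol z)$ is the expected value of $f$ when each $v$ independently receives label $i$ with probability $z_{v,i}$. We use two facts from [17].

- **(F1)** $F$ is affine in each row. The derivative $\partial_{v,i}F(\boldsymbol z)$ is the expectation of $\Delta_{v,i}f$ at a sample of the other rows. It is nonnegative, independent of $\boldsymbol z_v$, and nonincreasing in $\boldsymbol z\in\mathcal D$.
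- **(F2)** Any $\boldsymbol z\in\mathcal P$ can be rounded in polynomial time to a feasible $\boldsymbol x$ with $\mathbb E[f(\boldsymbol x)]\ge F(\boldsymbol z)$. One samples a label for each item and applies pipage rounding [2] to the row sums.

## III. The Shrink-and-Refill Method

The method, called SR, maintains a fractional guess $\boldsymbol w\in\mathcal P$ of an optimal solution and derives two candidates from it. The first candidate shrinks $\boldsymbol h$ to the items favored by $\boldsymbol w$. If this candidate is poor, the remaining items of $\boldsymbol h$ must be valuable. The second candidate therefore keeps a fraction $q$ of those items, using at most a fraction $s$ of the budget. It refills the rest of the budget with labels from $\boldsymbol w$.

When both candidates are poor, the analysis gives a direction $\boldsymbol\ell$ in which the guess should move. The parameters must satisfy the following conditions, which keep the second candidate within the budget.

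**Definition 3** (Admissible)**.** *Let $1-1/k\le c\le1$, $0<s<1$, $0<q\le1/6$ and $\gamma>0$. Put*

$$\kappa=\kappa(s)=\frac{1-s^{1+c}}{1+c}.$$

*For $\rho\in[0,1]$, put $\eta=1-\rho$ and*

$$A=1-(1+c\rho)\kappa=\rho s^{1+c}+\eta(1-\kappa),\qquad E=A^{\frac{\rho}{1+c\rho}},\qquad m=\frac{\gamma\kappa\rho\eta}{A}.$$

*The tuple $(c,s,q,\gamma)$ is admissible if, for all $\rho\in[0,1]$,*

$$m\le\frac14,\qquad\gamma\Big(1-\frac q{1-m}\Big)\ge q,\tag{3}$$

$$mE+(1-q\eta)(1-E)\le(1-s)\rho.\tag{4}$$

Algorithm 1 builds the second candidate in $N$ sweeps over the items. It uses the weights $\sigma_j=\kappa(1-j/N)$ for $1\le j\le N$, and $\sigma_0=\sigma_1$. For an item $v$, let $\rho_v=|\boldsymbol w_v|$, and let $\eta_v$ and $m_v$ be the corresponding values from Definition 3. Define

$$u_v^{-1}=1,\qquad u_v^0=1-q\eta_v-m_v,\qquad u_v^j=u_v^{j-1}\Big(1+\frac{\rho_v\kappa/N}{1-(1+c\rho_v)\sigma_j}\Big)^{-1}$$

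for $1\le j<N$. The superscripts on $u_v$ are indices. The number $u_v^j$ is the room that is guaranteed to remain in row $v$ after sweep $j$.

**Algorithm 1** Candidates

**Input:** a guess $\boldsymbol w\in\mathcal P$
**Output:** two points $\boldsymbol z^-,\boldsymbol z^+$ and a direction $\boldsymbol\ell$
**Process:**

1. Choose $\pi_v\in[\rho_v,1]$ for $v\in H$, with $\sum_{v\in H}\pi_v=\min\{b,|H|\}$.
2. Let $z^-_{v,h_v}=\pi_v$ for $v\in H$, and let all other entries of $\boldsymbol z^-$ be $0$.
3. Let $y_v=q(1-\pi_v)$ for $v\in H$, and $y_v=0$ otherwise. Let $\lambda_v=y_v/(1-m_v)$.
4. Let $\boldsymbol z=\boldsymbol\ell=\mathbf0$.
5. For $j=0,\dots,N-1$, and for each $v$ in nonincreasing order of $\lambda_v$, perform step $(j,v)$:
   - Let $C_v^j=\sigma_ju_v^{j-1}-\sigma_{j+1}u_v^j$.
   - Let $\nu_v^j=(1-\sigma_0)(1-\lambda_v)$ if $j=0$, and $\nu_v^j=1-\sigma_j$ otherwise.
   - For all $i$, let $g^j_{v,i}=\partial_{v,i}F(\boldsymbol z)$ and $d^j_{v,i}=C_v^jw_{v,i}/(\nu_v^j+\sigma_jw_{v,i})$.
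   - For all $i$, add $d^j_{v,i}$ to $z_{v,i}$, and add $(C_v^j-\sigma_jd^j_{v,i})g^j_{v,i}$ to $\ell_{v,i}$.
   - If $j=0$ and $v\in H$, also add $y_v$ to $z_{v,h_v}$.
6. Return $\boldsymbol z^-$, $\boldsymbol z^+=\boldsymbol z$ and $\boldsymbol\ell$.

For a given $\boldsymbol w$, the points visited by Algorithm 1 do not depend on $f$. Replacing each $g^j_{v,i}$ by one sampled marginal gain thus gives an unbiased estimate $\hat{\boldsymbol\ell}$ of $\boldsymbol\ell$.

Let $M=\max_{v,i}\Delta_{v,i}f(\mathbf0)\le OPT$. We assume $M>0$, since otherwise $f$ is identically zero.

**Algorithm 2** SR

**Input:** $f$, $b$ and $\boldsymbol h$
**Parameters:** an admissible tuple and an accuracy $\epsilon\in(0,1)$
**Output:** a feasible solution
**Process:**

1. Let $N=\lceil1/\epsilon\rceil$, $L=\lceil bnk/\epsilon^2\rceil$, $\tau=\sqrt{b/(nkL)}/M$ and $\boldsymbol w^1=\mathbf0$.
2. For $t=1,\dots,L$, run Algorithm 1 on $\boldsymbol w^t$ with sampled gains. Let $\boldsymbol w^{t+1}$ be the Euclidean projection of $\boldsymbol w^t+\tau\hat{\boldsymbol\ell}^t$ onto $\mathcal P$.
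3. Pick an iteration uniformly at random. Select its $\boldsymbol z^+$ with probability $1/(1+(1-\kappa)q)$, and its $\boldsymbol z^-$ otherwise.
4. Round the selected point by (F2) and return the result.

## IV. Theoretical Analysis: Guarantees

### A. The Guarantee for Admissible Parameters

The following theorem makes no assumption on the value of $\boldsymbol h$.

**Theorem 1.** *Let $(c,s,q,\gamma)$ be admissible, let $q(\beta-1)\le s$, and let $|H|\le\beta b$. Using $O(bn^2k^2/\epsilon^3)$ queries and polynomially many arithmetic operations, SR returns a feasible $\boldsymbol x$ with*

$$\mathbb E[f(\boldsymbol x)]\ge\frac{\kappa\cdot OPT+(1-\kappa)q\,f(\boldsymbol h)}{1+(1-\kappa)q}-2\epsilon\cdot OPT.$$

The proof uses two lemmas. The first shows that the candidates are feasible.

**Lemma 1.** *Under the assumptions of Theorem 1, we have $|\boldsymbol d_v^0|\le m_v$, and step $(j,v)$ adds at most $u_v^{j-1}-u_v^j$ to $|\boldsymbol z_v|$. Moreover, $\boldsymbol z^-,\boldsymbol z^+\in\mathcal P$.*

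*Proof.* Fix $v$ and omit it from the notation. The map $w\mapsto w/(\nu^j+\sigma_jw)$ is concave, and $1/k\ge1-c$. Hence

$$|\boldsymbol d^j|\le\frac{C^j\rho}{\nu^j+(1-c)\sigma_j\rho}.\tag{5}$$

Consider $j=0$, where $C^0=\sigma_0(q\eta+m)$. The right side of Eq. (5) is at most $m$ exactly when $\sigma_0q\eta\rho\le m(\nu^0-c\sigma_0\rho)$. We have $\lambda\le q\eta/(1-m)$ and $A\ge\eta(1-\kappa)$. Together with $\sigma_0\le\kappa$ and Eq. (3), these give

$$\nu^0-c\sigma_0\rho\ge A-(1-\kappa)\lambda\ge A\Big(1-\frac q{1-m}\Big)\ge\frac{Aq}\gamma.$$

Since $mAq/\gamma=\kappa q\eta\rho$, we get $|\boldsymbol d^0|\le m$. The step therefore adds at most $m+q\eta=1-u^0$.

For $j\ge1$, put $\delta=\kappa/N$ and $A_j=1-(1+c\rho)\sigma_j$. Then $u^{j-1}-u^j=\rho\delta u^j/A_j$, and

$$C^j=\sigma_j(u^{j-1}-u^j)+\delta u^j=\frac{\delta u^j}{A_j}\big(\nu^j+(1-c)\sigma_j\rho\big).$$

Thus Eq. (5) gives $|\boldsymbol d^j|\le u^{j-1}-u^j$. In particular, $\boldsymbol z$ stays in $\mathcal D$.

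It remains to check the budget. We have

$$\frac{u^{N-1}}{u^0}\ge\exp\Big(-\sum_{j=1}^{N-1}\frac{\rho\delta}{A_j}\Big)\ge\exp\Big(-\int_0^\kappa\frac{\rho\,d\sigma}{1-(1+c\rho)\sigma}\Big)=E.$$

By Eq. (4),

$$\sum_j|\boldsymbol d^j|\le m+u^0(1-E)=mE+(1-q\eta)(1-E)\le(1-s)\rho.$$

Also, $\sum_vy_v\le q(\beta-1)b\le sb$. Summing over the items gives $\boldsymbol z^+\in\mathcal P$. The point $\boldsymbol z^-$ belongs to $\mathcal P$ by the choice of $\pi$. □

The second lemma is the main step. Keeping a label of $\boldsymbol h$ may occupy an item that the optimum needs. The first sweep pays for this by adding labels from $\boldsymbol w$ at the same moment. Those labels may in turn reduce the later gains from $\boldsymbol h$, and the order of the sweep controls this second loss.

**Lemma 2.** *Under the assumptions of Theorem 1, for every $\boldsymbol w\in\mathcal P$ and every feasible $\boldsymbol o$,*

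$$F(\boldsymbol z^+)+(1-\kappa)qF(\boldsymbol z^-)\ge\sigma_0f(\boldsymbol o)+(1-\kappa)qf(\boldsymbol h)-\langle\boldsymbol\ell,\mathbf1_{\boldsymbol o}-\boldsymbol w\rangle.$$

*Proof.* Put $G_v^j=\sum_id^j_{v,i}g^j_{v,i}$. Put $\bar g_v=g^0_{v,h_v}$ for $v\in H$, and $\bar g_v=\mu_v=0$ for $v\notin H$. The definition of $d^j_{v,i}$ gives $w_{v,i}(C_v^j-\sigma_jd^j_{v,i})=\nu_v^jd^j_{v,i}$. Hence

$$\langle\boldsymbol\ell,\boldsymbol w\rangle=\sum_{j,v}\nu_v^jG_v^j.\tag{6}$$

Let $u_v$ start at $1$ and become $u_v^j$ in step $(j,v)$. Obtain $\boldsymbol z^\circ$ from the current $\boldsymbol z$ by adding $u_v$ to entry $(v,o_v)$ for every $v\in supp(\boldsymbol o)$. By Lemma 1, $\boldsymbol z^\circ\in\mathcal D$. We follow the potential

$$\Phi=(1-\sigma)F(\boldsymbol z)+\sigma F(\boldsymbol z^\circ),$$

where $\sigma$ equals $\sigma_j$ during sweep $j$ and is lowered to $\sigma_{j+1}$ after it. The potential starts at $\sigma_0f(\boldsymbol o)$ and ends at $F(\boldsymbol z^+)$.

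Step $(j,v)$ increases $F(\boldsymbol z)$ by exactly $G_v^j$, plus $y_v\bar g_v$ if $j=0$. If $v\notin supp(\boldsymbol o)$, it does not decrease $F(\boldsymbol z^\circ)$. Otherwise, the only entry of $\boldsymbol z^\circ$ that can decrease is $(v,o_v)$, and it decreases by $u_v^{j-1}-u_v^j-d^j_{v,o_v}\ge0$ at most. Since $\boldsymbol z^\circ\ge\boldsymbol z$, (F1) bounds the loss in $F(\boldsymbol z^\circ)$ by

$$(u_v^{j-1}-u_v^j-d^j_{v,o_v})\,g^j_{v,o_v}.$$

Again by (F1), lowering $\sigma$ after sweep $j$ costs

$$(\sigma_j-\sigma_{j+1})\big(F(\boldsymbol z^\circ)-F(\boldsymbol z)\big)\le(\sigma_j-\sigma_{j+1})\sum_{v\in supp(\boldsymbol o)}u_v^jg^j_{v,o_v}.$$

The first loss enters $\Phi$ with weight $\sigma_j$. The total coefficient of $g^j_{v,o_v}$ in the two losses is thus $C_v^j-\sigma_jd^j_{v,o_v}$, so all losses together are at most $\langle\boldsymbol\ell,\mathbf1_{\boldsymbol o}\rangle$. Adding the gains and using Eq. (6), we obtain

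$$F(\boldsymbol z^+)\ge\sigma_0f(\boldsymbol o)-\langle\boldsymbol\ell,\mathbf1_{\boldsymbol o}-\boldsymbol w\rangle+(1-\sigma_0)\sum_v(\lambda_vG_v^0+y_v\bar g_v).\tag{7}$$

We next bound the last sum. Let $U$ be a prefix of the sweep order. Define $\tilde{\boldsymbol z}$ to be zero outside $U$. For $v\in U$, its row is $\boldsymbol d_v^0$, with an additional $1-m_v$ on label $h_v$ if $v\in H$. Lemma 1 gives $\tilde{\boldsymbol z}\in\mathcal D$.

Since $y_v\le1-m_v$, these rows dominate those created in sweep $0$. Building $\tilde{\boldsymbol z}$ in the sweep order and applying (F1), and then Eq. (2), gives

$$\sum_{v\in U}\big(G_v^0+(1-m_v)\bar g_v\big)\ge F(\tilde{\boldsymbol z})\ge\sum_{v\in U}(1-m_v)\mu_v.$$

The numbers $\lambda_v$ are nonnegative and nonincreasing along the order, and $\lambda_v(1-m_v)=y_v$. Summation by parts therefore yields

$$\sum_v(\lambda_vG_v^0+y_v\bar g_v)\ge\sum_vy_v\mu_v\ge0.$$

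Finally, Eq. (2) gives

$$\sum_vy_v\mu_v=q\Big(f(\boldsymbol h)-\sum_{v\in H}\pi_v\mu_v\Big)\ge q\big(f(\boldsymbol h)-F(\boldsymbol z^-)\big).$$

Substituting into Eq. (7) and using $1-\sigma_0\ge1-\kappa$ proves the lemma. □

*Proof of Theorem 1.* Feasibility follows from Lemma 1, and each iteration uses $O(Nnk)$ queries. We have $0\le C_v^j-\sigma_jd^j_{v,i}\le C_v^j$ and $\sum_jC_v^j=\sigma_0\le1$. Thus every entry of $\hat{\boldsymbol\ell}^t$ lies in $[0,M]$.

Let $\boldsymbol o$ be optimal. We apply the usual gradient argument [18]. Projection does not increase the distance to $\mathbf1_{\boldsymbol o}$, so

$$\|\boldsymbol w^{t+1}-\mathbf1_{\boldsymbol o}\|^2\le\|\boldsymbol w^t-\mathbf1_{\boldsymbol o}\|^2-2\tau\langle\hat{\boldsymbol\ell}^t,\mathbf1_{\boldsymbol o}-\boldsymbol w^t\rangle+\tau^2nkM^2.$$

Summing over $t$ and using the conditional unbiasedness of $\hat{\boldsymbol\ell}^t$ gives

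$$\frac1L\sum_t\mathbb E\langle\boldsymbol\ell^t,\mathbf1_{\boldsymbol o}-\boldsymbol w^t\rangle\le M\sqrt{bnk/L}\le\epsilon\cdot OPT.$$

Now average Lemma 2 over $t$, use $\sigma_0\ge\kappa-\epsilon$, and divide by $1+(1-\kappa)q$. The theorem follows from (F2). □

### B. Choosing the Parameters

**Lemma 3.** *The following tuples are admissible.*

*(a) For $k\ge3$: $c=1-1/k$, $0<s^c\le0.528a^2$, $0<q\le s/2$ and $\gamma=1.1q$, where $a=c/(1+c)$.*

*(b) For every $k$: $c=1$, $0<s\le0.21$, $0<q\le1/6$ and $\gamma=1.28q$.*

*Proof.* Write $T=1-s$. Since $A\ge\eta(1-\kappa)$, we have $m\le\gamma\kappa/(1-\kappa)\le\gamma/c$. In case (a), $s\le0.132$, $q\le0.066$ and $m\le0.11$. In case (b), $m\le0.214$. Eq. (3) follows by substitution in both cases. Eq. (4) is trivial at $\rho=0$, so assume $\rho>0$.

*(a)* We first show that

$$1.1q+e^{-T}\le a\le1-\kappa.\tag{8}$$

The second inequality is immediate. For $k=3$, we have $s<0.025$, so the left side is below $0.391<a=0.4$.

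For $k\ge4$, put $\theta=\frac12-a=\frac1{4k-2}\le\frac1{14}$. Since $1/c\ge1+4\theta$,

$$s\le0.132(1-2\theta)^2\cdot0.132^{4\theta}\le\bar s(\theta):=0.132e^{-12\theta}.$$

The function $\theta+0.55\bar s(\theta)+e^{\bar s(\theta)-1}$ is convex. It is below $0.493$ at both $\theta=0$ and $\theta=1/14$, which proves Eq. (8).

Next we show that $D(\rho)=(1-T\rho)^{c+1/\rho}$ is convex. In the variable $x=T\rho$, the derivative of $\ln D$ is $-\sum_{j\ge0}p_jx^j$, where $p_j=c+T\frac{j+1}{j+2}$. The coefficient of $x^j$ in $D''/D$ is therefore

$$\sum_{i=0}^jp_ip_{j-i}-(j+1)p_{j+1}.$$

The difference $p_0^2-p_1=(c+T/2)^2-c-2T/3$ increases in $c$ and $T$ on our range. It is positive at $(c,T)=(2/3,0.975)$ and at $(3/4,0.868)$. Hence $p_0^2\ge p_1$ for all $k\ge3$. The sequence $(p_j)$ is positive and concave, and thus log-concave. Consequently,

$$p_ip_{j-i}\ge p_0p_j\ge(p_1/p_0)p_j\ge p_{j+1},$$

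and $D$ is convex.

Since $D(0^+)=e^{-T}$ and $D(1)=s^{1+c}$, we get $D(\rho)\le\rho s^{1+c}+\eta e^{-T}$. By Bernoulli's inequality, $(1+c\rho)\kappa\le1$ and Eq. (8),

$$A(1-m)^{c+1/\rho}\ge A-\gamma\eta=\rho s^{1+c}+\eta(1-\kappa-\gamma)\ge D(\rho).$$

Raising this to the power $\rho/(1+c\rho)$ gives $(1-m)E\ge1-T\rho$, which implies Eq. (4).

*(b)* For $\sigma\in[0,\kappa]$, define

$$\psi(\sigma)=(1-(1+\rho)\sigma)^{-\frac1{1+\rho}},\qquad t(\sigma)=1-\frac s{\sqrt{1-2\sigma}}.$$

Put $B=\int_0^\kappa\psi\,d\sigma=(1-E)/\rho$ and $J=\kappa\psi(\kappa)=\kappa E/A$. Then Eq. (4) reads $T-B\ge\eta(\gamma J-qB)$.

Integration by parts gives $J-B=\int_0^\kappa\sigma\psi'\,d\sigma$. Let $\bar t$ be the mean of $t(\sigma)$ under the density proportional to $\sigma\psi'(\sigma)$. We have $(1-2\sigma)t'=t-1$ and $(1-2\sigma)\psi'=\psi-\eta\sigma\psi'$. The derivative of $(1-2\sigma)t\psi$ is therefore $-\psi-\eta t\sigma\psi'$. Integrating it gives $T-B=\eta\bar t(J-B)$. It thus suffices to prove

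$$(\bar t-q)(1-B/J)\ge\gamma-q=0.28q.\tag{9}$$

The logarithmic derivative of $\psi$ is $1/(1-(1+\rho)\sigma)$, which increases with $\rho$. Hence $B/J$ is at most its value at $\rho=0$, namely $\frac{1-\kappa}\kappa\ln\frac1{1-\kappa}$. This expression decreases in $\kappa$, and $\kappa\ge0.4779$. So $B/J\le0.72$.

The logarithmic derivative of $\psi'$ is $(2+\rho)/(1-(1+\rho)\sigma)$, which also increases with $\rho$. Raising $\rho$ therefore multiplies the density by an increasing function of $\sigma$. Since $t$ is decreasing, $\bar t$ is smallest at $\rho=1$. There, the density of $t$ on $[0,T]$ is proportional to $1-s^2/(1-t)^2$, and

$$\bar t=\frac12-\int_0^1x\Big(\frac s{1-Tx}\Big)^2dx=\frac12-\frac{s(T+s\ln s)}{T^2}.$$

The integral increases with $s$ and is below $0.156$ at $s=0.21$. Hence $\bar t\ge0.34\ge2q$, and Eq. (9) follows. □

**Theorem 2.**

*(a) For $k\ge3$ and $\beta\ge3$,*

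$$r_k(\beta)\ge\alpha_k(\beta)\ge\frac k{2k-1}+\frac1{250}\beta^{-\frac{2k-1}{k-1}}.$$

*(b) For every $k$ and $\beta\ge2.3$, we have $r_k(\beta)\ge\alpha_\infty(\beta)$. Also, $r_k(2)\ge247/469>0.5266$.*

*(c) Fix $k\ge3$, $\beta>1$ and $\theta>\frac k{2k-1}$. With suitable parameters, SR has a constant ratio larger than $\frac k{2k-1}$ whenever $|H|\le\beta b$ and $f(\boldsymbol h)\ge\theta\cdot OPT$.*

*Proof.* With $q=s/(\beta-1)$, Eq. (1) can be rewritten as

$$\alpha_k(\beta)=\max_{0\le s\le1}\frac{\kappa+(1-\kappa)q}{1+(1-\kappa)q}.\tag{10}$$

By Theorem 1, we only need a maximizer that is covered by Lemma 3. The expression in braces in Eq. (1) has derivative $\frac1{\beta-1}-\frac{s^c}{(1-\kappa)^2}$. For $\beta>2$, this is positive at $0$ and negative at $1$, so it vanishes at every maximizer.

*(a)* Let $a=c/(1+c)\in[0.4,0.5)$. At a maximizer, $x=s^c$ satisfies

$$x\le(1-\kappa)^2/2\le(1+x^2)^2/8.$$

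Applying this three times, starting from $x\le1$, gives $x\le0.135$. Then $1-\kappa=a(1+s^{1+c}/c)\le1.0274a$, so $x\le0.528a^2$. Lemma 3(a) applies.

For the explicit bound, substitute $s^c=a^2/\beta$ in Eq. (10). Using $1-\kappa\ge a$ and $q/(1+q)\ge s/\beta$, we get

$$\alpha_k(\beta)\ge\kappa+\frac{a^2s}\beta=\frac k{2k-1}+a^{3+2/c}\beta^{-1-1/c}.$$

Here $a^{3+2/c}\ge0.4^6>1/250$ and $1+1/c=\frac{2k-1}{k-1}$.

*(b)* For $c=1$, the function $s/(1-\kappa)^2=4s/(1+s^2)^2$ is unimodal. It exceeds $1/1.3$ at both $s=0.21$ and $s=1$. Every maximizer thus has $s<0.21$ and $q<1/6$, and Lemma 3(b) applies. For $\beta=2$, take $s=q=1/6$.

*(c)* Use Lemma 3(a) with a small constant $s$ and $q=s/\max\{2,\beta-1\}$. The ratio in Theorem 1 is at least

$$\kappa+\frac{(1-\kappa)q(\theta-\kappa)}{1+(1-\kappa)q}-2\epsilon=\frac k{2k-1}-O(s^{1+c})+\Omega(s)-2\epsilon.$$

This exceeds $\frac k{2k-1}$ once $s$, and then $\epsilon$, are small enough. □

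## V. Theoretical Analysis: Hard Instances

We use the standard hidden-solution argument [3], [4], [6], [14]. Let $f$ be a random function with values in $[0,1]$, and let $\boldsymbol h$ be fixed. Suppose there is a fixed function $f_0$ such that $\Pr(f(\boldsymbol x)\ne f_0(\boldsymbol x))\le e^{-\Omega(b)}$ for every $\boldsymbol x$.

Fix the random bits of an algorithm with $Q$ queries and run it on $f_0$. Except with probability $(Q+1)e^{-\Omega(b)}$, the two functions agree on all its queries and on its output, so the run on $f$ is identical. Hence, for $n=O(b)$ and polynomial $Q$, the expected value of the output is at most the feasible maximum of $f_0$, plus $o(1)$.

### A. Three or More Labels

**Theorem 3.** *For all $k\ge3$ and $\beta>1$,*

$$r_k(\beta)\le\alpha_{k-1}(\beta)\qquad\text{and}\qquad r_k(\beta)\le\frac k{2k-1}+\frac12\beta^{-\frac{2k-1}{k-1}}.$$

For the first bound, $k-1$ labels hide an optimal solution. The remaining label lets $\boldsymbol h$ collect much of its value on the same items without revealing the hidden labels.

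Fix an integer $K\ge2$ and $\epsilon\in(0,1/2)$. Put $p=1/K$ and $c=1-p$. For $w,r,y\ge0$ with $w+r+y\le1$, define

$$d=\max\Big\{0,\ r-\frac{pw+\epsilon}c\Big\},\qquad s=1-w-r+d,$$

$$G(w,r,y)=\kappa(s)+ds^c+y\,(s^c-cds^{c-1}).$$

Note that $d+y\le s\le1$. At $s=0$, we define $G$ by continuity. Up to scaling, $G(w,r,0)$ is Chen's function [3], and the term in $y$ is new.

**Lemma 4.** *The partial derivatives of $G$ lie in $[0,1]$ and are nonincreasing in every variable. Moreover, $G(0,0,0)=0$, $G(0,0,1)=1$ and $G(0,1,0)\ge1-\epsilon$.*

*Proof.* Where $d>0$, we have $s=1-(w+\epsilon)/c$. Differentiation gives the same formulas in the regions $d=0$ and $d>0$:

$$G_r=s^c-cys^{c-1},\qquad G_y=s^c-cds^{c-1},$$

$$G_w=s^c-cys^{c-1}-ds^{c-1}-pdys^{c-2}.$$

Each lies between $s^{c-1}(s-d-y)\ge0$ and $s^c\le1$. In particular, the derivatives are continuous on the whole domain.

Regard these three expressions as functions of $(s,d,y)$. Each is nondecreasing in $s$ and nonincreasing in $d$ and $y$. Increasing $r$ either lowers $s$ or raises $d$, and increasing $w$ where $d=0$ lowers $s$.

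In the remaining case, $w$ increases where $d>0$. Each expression then changes at the rate $-(\partial_s+p\,\partial_d)/c$. All three satisfy $\partial_s\ge c|\partial_d|$. This is immediate for $G_r$ and $G_y$, and

$$\partial_sG_w\ge cs^{c-1}+cpys^{c-2}=c|\partial_dG_w|.$$

Since $c\ge p$, the rates are nonpositive.

The first two values follow by substitution. At $(0,1,0)$, we have $s=d=1-\epsilon/c$. Thus $G=(1+cs^{1+c})/(1+c)\ge1-\epsilon$ by Bernoulli's inequality. □

*Proof of Theorem 3.* Let $V$ be the disjoint union of sets $S$ and $R$, with $|S|=b$. Give each $v\in S$ an independent uniform hidden label $o_v\in[K]$. For a solution $\boldsymbol x$, define four fractions:

- $r$ is the fraction of $S$ that carries its hidden label;
- $w$ is the fraction of $S$ that carries another label from $[K]$;
- $y$ is the fraction of $S$ that carries a label larger than $K$;
- $\xi$ is the fraction of $R$ that carries any label.

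For $\omega\in[0,1]$, let

$$f(\boldsymbol x)=\omega\,G(w,r,y)+(1-\omega)\big[1-(1-\xi)(1-G(w,r,0))\big].$$

By Lemma 4, $0\le G\le1$, and all four partial derivatives of this expression are nonnegative and nonincreasing in every variable. Giving a label to an item raises one variable by a fixed amount. Thus $f$ is monotone k-submodular, $0\le f\le1$, and $OPT\ge1-\epsilon$.

We have $d>0$ exactly when $r>p(w+r)+\epsilon$. For a fixed $\boldsymbol x$, Hoeffding's inequality bounds the probability of this event by $e^{-2\epsilon^2b}$. Otherwise, $s=1-w-r$, and $f(\boldsymbol x)$ equals

$$f_0(\boldsymbol x)=\kappa(s)+\omega ys^c+(1-\omega)\xi(1-\kappa(s)).$$

This value does not depend on the hidden labels. It is affine in $(y,\xi)$, and feasibility means $y+\xi|R|/b\le s$. Every feasible $\boldsymbol x$ therefore satisfies

$$f_0(\boldsymbol x)\le\max\Big\{\kappa(s)+\omega s^{1+c},\ \ \kappa(s)+(1-\omega)(1-\kappa(s))\frac{sb}{|R|}\Big\}.\tag{11}$$

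For the first bound, take $K=k-1$, $|R|=\lfloor(\beta-1)b\rfloor$ and $\omega=\alpha_K(\beta)$. Let $\boldsymbol h$ give label $k$ to every item. Then $|H|\le\beta b$ and $f(\boldsymbol h)=1\ge OPT$. The first term in Eq. (11) is a convex combination of $\kappa(0)\le\omega$ and $\omega$. The second is at most $\omega+o(1)$ as $b\to\infty$, by Eq. (10). Hence $r_k(\beta)\le\omega/(1-\epsilon)$.

For the second bound, take $K=k$, $|R|=\lfloor\beta b\rfloor$ and $\omega=0$. Let $\boldsymbol h$ give label $1$ to exactly the items of $R$. Again $f(\boldsymbol h)=1$. Up to $o(1)$, the right side of Eq. (11) is at most

$$\max_s\Big\{\kappa(s)+\frac s\beta\Big\}=\frac1{1+c}+\frac c{1+c}\beta^{-1-1/c}.$$

Letting $\epsilon\to0$ proves both bounds. □

In the second instance, every solution supported in $H$ has value $\xi$. So no repair operator that only deletes or relabels items of $\boldsymbol h$ can guarantee more than $1/\beta$. This includes the backward local search of MOMS.

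**Corollary 1.** *For $k\ge3$ and $\beta\ge3$,*

$$0\le r_k(\beta)-\alpha_k(\beta)\le\frac1{(2k-3)(2k-1)}.$$

*For $k\ge3$, and for $\beta\ge2.3$ or $1<\beta\le2\sqrt2-1$,*

$$0\le r_k(\beta)-\alpha_\infty(\beta)\le\frac1{4k-6}.$$

*For all sufficiently large $k$, we have $0.5266<r_k(2)<0.5316$.*

*Proof.* Since $\kappa(s)=\int_s^1x^c\,dx$, lowering $c$ to $c'$ raises $\kappa(s)$ by at most $\frac1{1+c'}-\frac1{1+c}$. The fraction in Eq. (10) is increasing and 1-Lipschitz in $\kappa$. The upper bounds thus follow from Theorem 3.

The lower bounds follow from Theorem 2, except when $\beta\le2\sqrt2-1$. In that case,

$$\beta-1\le2\sqrt2-2=\min_{0\le s\le1}\frac{1+s^2}{1+s}.$$

For $c=1$, this says that the maximum in Eq. (1) is attained at $s=1$. Hence $\alpha_\infty(\beta)=1/\beta$, which random deletion achieves.

For $\beta=2$, the maximizer is the root $s=0.29559\ldots$ of $s^3+s^2+3s=1$. It gives $\alpha_\infty(2)=0.53159\ldots$. □

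### B. One or Two Labels

**Theorem 4.** *For all $k\ge1$ and $\beta>1$, we have $r_k(\beta)\le\max\{1-1/e,1/\beta\}$. Equality holds for $k=1$.*

*Proof.* For $k=1$, the greedy algorithm [7] and random deletion give the lower bound. For the upper bound, we use a monotone submodular function of $supp(\boldsymbol x)$, which is monotone k-submodular for every $k$.

Fix $\epsilon\in(0,1/2)$. Take $b$ groups of $\lceil2\epsilon^{-1}\ln(1/\epsilon)\rceil$ items, and independently mark one random item in each group. Add a set $R$ of $\lfloor\beta b\rfloor$ further items, and let $\boldsymbol h$ have support $R$. For a solution, let $tb$ count its items in the groups, let $rb$ count its marked items, and let $\xi$ be the fraction of $R$ that it uses. Put

$$d=\max\{0,r-\epsilon\},\qquad\phi=(1-d)e^{-(t-d)},\qquad f=1-(1-\xi)\max\{\phi,\epsilon\}.$$

In the variables $t-r$ and $r$, the derivatives of $1-\phi$ are $\phi$ and $e^{-(t-d)}$. Both are nonnegative and nonincreasing in both variables. Thus $1-\phi$ is monotone submodular, and so are its truncation $1-\max\{\phi,\epsilon\}$ and $f$. The marked items have value $1-\epsilon$, and $f(\boldsymbol h)=1\ge OPT$.

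Let $f_0=1-(1-\xi)\max\{e^{-t},\epsilon\}$. Since $\phi\le e^{-t}$, we have $f=f_0$ whenever $t\ge\ln(1/\epsilon)$. For smaller $t$, we have $\mathbb E[r]\le\epsilon/2$. By Hoeffding's inequality, $d=0$ and $f=f_0$ except with probability $e^{-\epsilon^2b/2}$.

Feasible solutions lie in the triangle $t,\xi\ge0$, $t+\xi|R|/b\le1$. The log-concave function $(1-\xi)e^{-t}$ attains its minimum over this triangle at a vertex. Hence $f_0\le\max\{1-1/e,b/|R|\}$ on feasible solutions. Letting $b\to\infty$ and then $\epsilon\to0$ completes the proof. □

In all our hard instances, $f\le1=f(\boldsymbol h)$. Adding $\epsilon|supp(\boldsymbol x)|/n$ to $f$ changes each value by at most $\epsilon$ and makes $\boldsymbol h$ Pareto optimal for value and size. Theorems 3 and 4 therefore remain true when $\boldsymbol h$ is promised to be Pareto optimal.

## VI. Conclusion

We have studied the worst-case value of an oversized solution that is at least as good as the feasible optimum. With one label, it is useless once its size reaches $\frac e{e-1}b$. With three or more labels, it breaks the $\frac k{2k-1}$ barrier at every constant multiple of the budget. Beyond the cutoff $2b$, deletion cannot obtain this gain, but shrinking below the budget and refilling can. For $\beta\ge2.3$, the ratio of SR is optimal in the limit of many labels, where it equals

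$$\alpha_\infty(\beta)=\frac12+\frac1{32(\beta-1)^2}+O(\beta^{-4}).$$

These results concern repair alone. They do not imply that MOMS finds a suitable oversized solution quickly, and we have not tested SR experimentally. Two cases remain open: the exact ratio for fixed $k\ge3$, and the limiting ratio for $2\sqrt2-1<\beta<2.3$.
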